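# A Short Proof of Strongly Polynomial Link Scheduling

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Hajek and Sasaki proved that, when each station can take part in only one conversation at a time, a shortest schedule meeting given rational link demands can be found in strongly polynomial time. A simpler proof is given whose only outside ingredients are maximum flow, unweighted matching, and Tutte's theorem. It does not assume Edmonds' matching polytope theorem and uses no weighted matching. For $n$ stations and $m$ links, the minimum length is found in $O(n^5)$ operations, as before. The schedule is found in $O(n^6)$ operations, which is within the original bound $O(mn^5)$.**

## I. Introduction

Consider a radio network in which any set of conversations can proceed together, provided no station belongs to two of them. Each link must be active for a prescribed total time, and the aim is to finish as early as possible.

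Grötschel, Lovász, and Schrijver [8] solved this problem in polynomial time by the ellipsoid method. Hajek and Sasaki [10] gave a *strongly polynomial* algorithm. This means that the number of arithmetic operations, comparisons, and data transfers is polynomial in the size of the network, and that all numbers produced have bit length polynomial in that of the input. Their proof combines Edmonds' polytope theorem [6], the odd cut algorithm of Padberg and Rao [14], weighted matching, and a descent through the faces of the matching polytope.

The proof given here repeatedly subtracts a perfect matching from the demand. The difficulty with any such method is that an odd cut can become tight, after which every matching used must cross it exactly once. When this happens we split the graph along the cut into two smaller graphs, called cells. From then on, we impose the odd cut condition *only within each cell*. A usable matching is then obtained from an arbitrary perfect matching in each cell, subject to one prescribed link. The next tight cut is also found inside a cell, so it cannot cross an earlier one. No weights, faces, or uncrossing of tight cuts are needed.

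Section II states the problems, and Section III contains the proof. Section IV derives the companion result of [10] on joint routing and scheduling. Section V compares the argument with earlier ones and identifies the parts that are borrowed.

## II. Link Schedules

### A. Schedules and Link Demands

The network is a graph $(N,E)$ with $n$ nodes and $m\ge1$ links. Isolated nodes play no role and are discarded, so $n\le 2m$. A *matching* is a set of links with no common ends, possibly empty. It is *perfect* if it covers every node. Write $I(M)$ for the indicator vector of $M$.

A *schedule* is a finite family of matchings $M^\alpha$ with durations $\lambda^\alpha\ge0$. Its length is $\sum_\alpha\lambda^\alpha$, and it *satisfies* the link demand $f\in R^E_+$ if

$$f=\sum_\alpha \lambda^\alpha I(M^\alpha).$$

Let $\tau(f)$ be the least length of such a schedule. Let $d(f,i)$ be the total demand on the links at node $i$.

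### B. End-to-End Demands

Suppose instead that traffic must travel from $i$ to $j$ at rate $r_i(j)\ge0$. A *routing* $u$ assigns a rate $u_{ik}(j)\ge0$ to each direction $(i,k)$ of each link and each destination $j\ne i$. At every node $i\ne j$, the outflow destined for $j$ must exceed the inflow by $r_i(j)$. The resulting link demand is

$$f_{[i,k]}(u)=\sum_j\bigl(u_{ik}(j)+u_{ki}(j)\bigr),$$

where undefined terms are zero. The problem is to choose $u$ to minimize $\tau(f(u))$.

## III. Shortest Link Schedules from Flows and Unweighted Matchings

*Proposition 1:* For a rational link demand $f$, there are strongly polynomial algorithms that compute

a) $\tau(f)$, in $O(n^5)$ operations;

b) a schedule of length $\tau(f)$ satisfying $f$, in $O(n^6)$ operations.

*Remark:* Since $n\le2m$, this contains [10, Proposition 1], where the bound in b) is $O(mn^5)$.

We use three classical facts about a graph with $p$ nodes.

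- **(T1)** For nonnegative weights, a minimum cut separating two given nodes can be found by one maximum flow computation. This takes $O(p^3)$ operations, and weights are only added, subtracted, and compared [11].
- **(T2)** A matching of maximum cardinality can be found in $O(p^3)$ operations [5], [7].
- **(T3)** If there is no perfect matching, then deleting some node set $Y$ leaves more than $|Y|$ components of odd size [19].

### A. Link Scheduling as a Cut Condition

For a node set $S$, let $\delta(S)$ be the set of links with exactly one end in $S$, and let $x(\delta(S))$ be their total weight under $x$. To *shrink* $S$ is to replace it by one node and discard the links inside it. The other links keep their names and weights. Parallel links may result, and they are temporarily merged, with weights added, whenever (T1) or (T2) is used.

A graph $H$ with an even number of nodes and link weights $x\ge0$ is a *$t$-graph* if

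$$x(\delta(v))=t\ \text{ for every node } v,\qquad x(\delta(S))\ge t\ \text{ whenever } |S| \text{ is odd}.$$

An odd set $S$ with $x(\delta(S))=t$ is *tight*. We record two immediate observations.

- **(A)** A nonnegative combination of perfect matchings, with coefficients summing to $t$, gives a $t$-graph. Indeed, a perfect matching meets $\delta(S)$ whenever $|S|$ is odd.
- **(B)** Shrinking a tight set of a $t$-graph gives a $t$-graph. Indeed, the new node has degree $t$, and shrinking an odd set preserves all parities.

The converse of (A) is Edmonds' theorem for perfect matchings. We prove it in Section III-C, in the following algorithmic form.

*Lemma 1:* Let $(H,x)$ be a $t$-graph with $p\ge4$ nodes and $q$ links, no two of them parallel. In $O(p^6)$ operations one can write $x$ as a nonnegative combination of at most $q+p/2$ perfect matchings, with coefficients summing to $t$.

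To apply the lemma, form a graph $G$ from $(N,E)$ and a disjoint copy $(N',E')$ by joining each node $i$ to its copy with an *idle link*. Define weights $x^t$ on $G$ as follows. A link $e\in E$ and its copy both get weight $f_e$, and the idle link at $i$ gets weight $t-d(f,i)$. Every node then has degree $t$, and

$$f \text{ has a schedule of length } t\iff (G,x^t)\text{ is a } t\text{-graph}.\tag{3.1}$$

For the forward direction, extend each matching of the schedule by its copy and by the idle links at its uncovered nodes. This writes $x^t$ as a combination of perfect matchings of $G$, so (A) applies. For the reverse direction, apply Lemma 1 and intersect each matching with $E$.

### B. Computing the Minimum Length

The next lemma is due to Padberg and Rao [14]. We include a short proof, following Rizzi [16].

*Lemma 2:* In a graph with an even number $p$ of nodes and weights $x\ge0$, an odd set $S$ minimizing $c(S)=x(\delta(S))$ can be found with fewer than $p$ maximum flows, hence in $O(p^4)$ operations.

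*Proof:* More generally, let an even number of nodes be marked, and call a set odd if it contains an odd number of marked nodes. A shrunken set is marked exactly when it is odd. If no node is marked, there is nothing to find. Otherwise take marked nodes $a,b$, and let $S$ minimize $c$ among sets containing $a$ but not $b$. Write $\bar S$ for its complement.

Suppose $S$ is odd. No odd set separating $a$ from $b$ is better than $S$. So shrink $\{a,b\}$, recurse, and return the better of $S$ and the result.

Suppose $S$ is even, and let $Q$ be an optimal odd set. One of $Q\cap S$ and $Q\cap\bar S$ is odd, and by symmetry we may assume it is $Q\cap S$. Then $\bar Q\cap S$ is odd too, so after replacing $Q$ by $\bar Q$ if necessary, we have $b\notin Q$. Hence $c(Q\cup S)\ge c(S)$, and the cut inequality

$$c(Q\cap S)+c(Q\cup S)\le c(Q)+c(S)$$

shows that $Q\cap S$ is optimal. Thus some optimal set lies within $S$ or within $\bar S$. Recurse once with $\bar S$ shrunk and once with $S$ shrunk, and return the better result.

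The first case removes two marks. The second divides the marks into two nonempty even groups. By induction, $\ell\ge2$ marks require at most $\ell-1$ flows. ∎

*Lemma 3:* Let $(H,x)$ be a $t$-graph with $p$ nodes, let $M$ be a perfect matching, and let $0\le\mu\le\min_{e\in M}x_e$. The values $\lambda\in[0,\mu]$ for which $x-\lambda I(M)$ gives a $(t-\lambda)$-graph form an interval $[0,\lambda^*]$.

The number $\lambda^*$ can be found by at most $p$ applications of Lemma 2, and by one if $\lambda^*=\mu$. If $\lambda^*<\mu$, one also obtains a set $S$ that is tight for $x-\lambda^*I(M)$ and satisfies $3\le|S|\le p-3$.

*Proof:* Nonnegativity and the degree equations hold throughout $[0,\mu]$. For odd $S$, put $k(S)=|M\cap\delta(S)|\ge1$. The remaining condition is that

$$g_S(\lambda)=x(\delta(S))-t-\lambda\,(k(S)-1)\ \ge\ 0\quad\text{for all odd } S.$$

Each $g_S$ is nonincreasing and $g_S(0)\ge0$, so the admissible values form an interval.

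Start with $\lambda=\mu$. Apply Lemma 2 to the weights $x-\lambda I(M)$ to find $S$ minimizing $g_S(\lambda)$. If $g_S(\lambda)\ge0$, stop. Otherwise $k(S)>1$, and we lower $\lambda$ to the root

$$\bigl(x(\delta(S))-t\bigr)/\bigl(k(S)-1\bigr)\tag{3.2}$$

of $g_S$ and repeat. No value above this root is admissible, so the procedure can stop only at $\lambda^*$.

Let $S$ and $S'$ be successive violated sets, found at $\lambda>\lambda'$. Then

$$g_{S'}(\lambda)\ge g_S(\lambda),\qquad g_{S'}(\lambda')<0=g_S(\lambda').$$

Subtracting gives $k(S')<k(S)$. Since $k\le p/2$, the bound on the number of applications follows.

If $\lambda^*<\mu$, the last violated set is tight at $\lambda^*$. At least two links of $M$ leave it, so both it and its complement have at least two nodes. Being odd, both have at least three. ∎

*Proof of Proposition 1-a):* Let $t_0=\sum_e f_e$. Activating the links one at a time gives a schedule of length $t_0$, so $(G,x^{t_0})$ is a $t_0$-graph. The idle links form a perfect matching $M_0$, and

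$$x^{t_0}-\lambda I(M_0)=x^{t_0-\lambda}.$$

Apply Lemma 3 to $M_0$, taking $\mu$ to be the least weight on $M_0$. Any $\lambda>\mu$ would create a negative weight, so (3.1) gives $\tau(f)=t_0-\lambda^*$. The cost is $O(n^5)$. ∎

*Example:* For a five-cycle with unit demands, $t_0=5$ and $\mu=3$. The odd set $N$ has $g_N(\lambda)=10-4\lambda$, which gives $\lambda^*=5/2$ and $\tau(f)=5/2$. The set $N$ is now tight, so each matching in a decomposition of $x^{5/2}$ must contain exactly one idle link.

### C. Computing the Schedule

The following is a weighted version of an observation of Seymour [18].

*Lemma 4:* In a $t$-graph, every link of positive weight lies in a perfect matching whose links all have positive weight. Such a matching can be found by (T2).

*Proof:* Discard the links of weight zero, and let $e=[v,w]$ remain. It suffices to find a perfect matching after deleting $v$ and $w$. If there is none, (T3) gives a set $X\supseteq\{v,w\}$ whose deletion leaves $h>|X|-2$ odd components. The number of nodes is even, so $h$ and $|X|$ have the same parity, and therefore $h\ge|X|$. Each odd component sends weight at least $t$ into $X$. Hence

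$$t|X|\le th\le x(\delta(X))\le t|X|-2x_e,$$

which is impossible. ∎

*Proof of Lemma 1:* Let $V$ be the node set, and fix $z\in V$. We maintain a family $\mathcal L$ of subsets of $V-\{z\}$, any two of which are nested or disjoint. Initially it consists of $V-\{z\}$ and its one-element subsets.

For $A\in\mathcal L$ with $|A|>1$, the *children* of $A$ are the maximal members of $\mathcal L$ properly contained in $A$. They partition $A$. The *cell* $H_A$ is obtained from $H$ by shrinking $V-A$ and each child of $A$. Every node of $H$ occurs unshrunk in some cell. As $x$ and $t$ change, we maintain one invariant:

$$\text{every cell is a } t\text{-graph}.$$

This holds initially, when the only cell is $H$. While $t>0$, perform a *round* consisting of the following three steps.

*Step 1 (match):* Choose a link of positive weight at $z$. Then visit the sets $A\in\mathcal L$ with $|A|>1$ in order of decreasing size. On reaching $A$, exactly one chosen link lies in $\delta(A)$ and none lies inside $A$. Use Lemma 4 to extend that link to a perfect matching of $H_A$, and choose all its links.

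The assertion about $A$ is clear for $V-\{z\}$. The visit to $A$ makes it true for each child of $A$. It stays true until that child is visited, because the intervening visits only add links inside sets disjoint from the child.

Links chosen after the visit to $A$ lie inside $V-A$ or inside a child of $A$, so they do not belong to $H_A$. The final set $M$ of chosen links therefore restricts to a perfect matching of every cell. In particular, it is a perfect matching of $H$.

*Step 2 (subtract):* Let $\mu=\min_{e\in M}x_e>0$. Apply Lemma 3 in each cell, using this $\mu$ and the restriction of $M$. Let $\lambda$ be the least of the resulting values $\lambda^*$. Output $(M,\lambda)$, and replace $x$ by $x-\lambda I(M)$ and $t$ by $t-\lambda$. By Lemma 3, the invariant is preserved.

*Step 3 (split):* If $\lambda=\mu$, some link has dropped to weight zero, and the round ends. Otherwise Lemma 3 has supplied, in some cell $H_A$, a tight set $S$ with at least three nodes on each side. After complementing $S$ if necessary, it consists of children of $A$. Add the union of these children to $\mathcal L$.

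The members of $\mathcal L$ are still nested or disjoint. The cell $H_A$ is replaced by two cells, obtained from it by shrinking $S$ and by shrinking the complement of $S$. Both are $t$-graphs by (B), and no other cell changes.

It remains to count. Let $p_A$ be the number of nodes of $H_A$. Every $p_A$ is at least four, and a split preserves the identity

$$\sum_A(p_A-2)=p-2 .$$

So there are fewer than $p/2$ cells, and $\sum_Ap_A<2p$. Forming the cells and performing Step 1 take $O(p^3)$ operations per round. There are two kinds of rounds.

- A round with $\lambda=\mu$ reduces a positive weight to zero, so there are at most $q$ of these. Each applies Lemma 2 once per cell and costs $O(p^4)$.
- A round with $\lambda<\mu$ adds a cell, so there are fewer than $p/2$ of these. Each costs $O(p^5)$.

The algorithm therefore reaches $t=0$ within $q+p/2$ rounds and $O(qp^4+p^6)=O(p^6)$ operations. At that point every node has degree zero, so $x=0$. The output is thus the required combination. ∎

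*Proof of Proposition 1-b):* Apply Lemma 1 to $(G,x^{\tau(f)})$, which has $2n$ nodes and $2m+n$ links. Intersect each matching with $E$. ∎

### D. Size of the Numbers

Let $D$ be the product of the denominators of the $f_e$. Initially $t$ and all weights are integer multiples of $1/D$.

The only division is (3.2). Its divisor is a positive integer less than $2n$. Its numerator is formed from the input to Lemma 3, not from earlier trial values. Such a divisor enters the stored weights at most once in part a), and once in each of the at most $n-2$ rounds that split a cell. Allowing one more factor for the current trial value, every number computed has denominator at most $D(2n)^n$.

Every weight lies in $[0,t_0]$, and every number computed has magnitude at most a polynomial in $n$ times $1+t_0$. All bit lengths are therefore polynomial in the input length. This completes the proof of Proposition 1.

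## IV. Scheduling for End-to-End Demands

The second result of [10] follows, as it does there, from the ellipsoid method. We use that method in the following form [9, Theorem 6.4.9]. Suppose a polyhedron in $R^s$ is defined by rational inequalities, each of bit length at most $L$. Suppose also that a polynomial-time routine either confirms that a given rational point lies in the polyhedron or returns a violated inequality. Then a rational linear objective can be minimized over the polyhedron in time polynomial in $s$, $L$, and the bit length of the objective.

*Proposition 2:* Let $r$ be a rational end-to-end demand that admits a routing. A routing $u^*$ minimizing $\tau(f(u))$, and a shortest schedule for $f(u^*)$, can be found in time polynomial in $n$ and the bit length of $r$.

*Proof:* By (3.1), we must minimize $t$ over pairs $(t,u)$ such that $u$ is a routing and the weights $x^t$ built from $f(u)$ give a $t$-graph. These conditions are linear in $(t,u)$, each has polynomial bit length, and they imply $t\ge0$. The routing constraints and the inequalities $x^t\ge0$ can be checked directly. If they hold, Lemma 2 checks all the odd cut inequalities. The ellipsoid method therefore finds $u^*$, and Proposition 1 supplies the schedule. ∎

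## V. Variations and Related Work

### A. Faster Flow Algorithms

The count in Section III-C shows that the whole algorithm uses $O(n^3)$ maximum flows, each on a graph with $O(n)$ nodes and $O(m)$ links. The remaining work is $O(mn^3)$. With an $O(nm)$ flow algorithm [13], the total is $O(mn^4)$ operations. This equals the bound that [10] attributes to Ogier [12].

The schedule has at most $2m+2n$ matchings. The construction in [10] gives the smaller number $m+1$, although that bound is not part of its proposition.

### B. Relation to Other Proofs

Most of the individual tools are known. Doubling the graph and shrinking the two sides of a tight cut come from the short proofs of Edmonds' theorem in [1] and [17]. The notion of a $t$-graph and the count in Lemma 4 come from [18]. Lemma 3 is the Newton–Dinkelbach iteration [4], which is also the method of [10, Lemma 2].

The closest arguments are those of Barahona [2] and Vazirani [20], which likewise subtract one object at a time while keeping a family of nested or disjoint tight cuts. Barahona packs $T$-joins, building them through shrunken graphs and uncrossing each new cut with the old ones. Vazirani decomposes a fractional perfect matching. He maintains a maximal family of tight cuts, uses uncrossing and the polytope theorem to show that a minimum weight perfect matching is usable, and finds step lengths by binary search. His bound is $O(n^3m^2)$ maximum flows.

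Both keep the residual weights feasible for all odd cuts of the original graph. The simplification here is to require feasibility only in the cells. That invariant is enough for Tutte's theorem to supply the next matching, and it survives a split by (B) alone. The same loop consequently proves that the decomposition exists and computes it.

Other combinatorial algorithms for the problem are due to Padberg and Wolsey [15], Ogier [12], and Chen, Zang, and Zhao [3]. Their full texts were not available for this comparison, so overlap with them cannot be excluded. This applies particularly to [12], which [10] describes as a decomposition method.

## References

[1] J. Aráoz, W. H. Cunningham, J. Edmonds, and J. Green-Krótki, "Reductions to 1-matching polyhedra," *Networks*, vol. 13, pp. 455–473, 1983.

[2] F. Barahona, "Fractional packing of T-joins," *SIAM J. Discrete Math.*, vol. 17, pp. 661–669, 2004.

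[3] X. Chen, W. Zang, and Q. Zhao, "Densities, matchings, and fractional edge-colorings," *SIAM J. Optim.*, vol. 29, pp. 240–261, 2019.

[4] W. Dinkelbach, "On nonlinear fractional programming," *Management Sci.*, vol. 13, pp. 492–498, 1967.

[5] J. Edmonds, "Paths, trees, and flowers," *Canad. J. Math.*, vol. 17, pp. 449–467, 1965.

[6] J. Edmonds, "Maximum matching and a polyhedron with 0,1-vertices," *J. Res. Nat. Bur. Standards*, vol. 69B, pp. 125–130, 1965.

[7] H. N. Gabow, "An efficient implementation of Edmonds' algorithm for maximum matching on graphs," *J. ACM*, vol. 23, pp. 221–234, 1976.

[8] M. Grötschel, L. Lovász, and A. Schrijver, "The ellipsoid method and its consequences in combinatorial optimization," *Combinatorica*, vol. 1, pp. 169–197, 1981.

[9] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Berlin: Springer, 1988.

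[10] B. Hajek and G. Sasaki, "Link scheduling in polynomial time," *IEEE Trans. Inform. Theory*, vol. 34, pp. 910–917, 1988.

[11] V. M. Malhotra, M. P. Kumar, and S. N. Maheshwari, "An $O(|V|^3)$ algorithm for finding maximum flows in networks," *Inform. Processing Lett.*, vol. 7, pp. 277–278, 1978.

[12] R. G. Ogier, "A decomposition method for optimal link scheduling," in *Proc. 24th Allerton Conf.*, 1986, pp. 822–823.

[13] J. B. Orlin, "Max flows in $O(nm)$ time, or better," in *Proc. 45th ACM Symp. Theory of Computing*, 2013, pp. 765–774.

[14] M. W. Padberg and M. R. Rao, "Odd minimum cut-sets and $b$-matchings," *Math. Operations Res.*, vol. 7, pp. 67–80, 1982.

[15] M. W. Padberg and L. A. Wolsey, "Fractional covers for forests and matchings," *Math. Programming*, vol. 29, pp. 1–14, 1984.

[16] R. Rizzi, "A simple minimum T-cut algorithm," *Discrete Appl. Math.*, vol. 129, pp. 539–544, 2003.

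[17] A. Schrijver, "Short proofs on the matching polyhedron," *J. Combin. Theory Ser. B*, vol. 34, pp. 104–108, 1983.

[18] P. D. Seymour, "On multi-colourings of cubic graphs, and conjectures of Fulkerson and Tutte," *Proc. London Math. Soc.* (3), vol. 38, pp. 423–460, 1979.

[19] W. T. Tutte, "The factorization of linear graphs," *J. London Math. Soc.*, vol. 22, pp. 107–111, 1947.

[20] V. V. Vazirani, "An extension of the Birkhoff–von Neumann theorem to non-bipartite graphs," arXiv:2010.05984, 2020.
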